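# A Sharp Tolerance Threshold for Quadratic Models of Noisy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxing the interpolation conditions to a tolerance $\epsilon$ is one way to keep a minimum Frobenius norm quadratic model from overfitting. How large must $\epsilon$ be for this to work wherever the sample points lie? We consider a function whose gradient is $\gamma$-Lipschitz on $\mathbb{R}^n$, observed with errors of at most $\epsilon_0$ at finitely many points in a ball of radius $\Delta$. For $n\ge3$, the answer is exactly $\epsilon_0+\frac{n-1}{2(n+1)}\gamma\Delta^2$. From this tolerance on, the model always exists and its Hessian is bounded in terms of $n$ and $\gamma$ alone. Below it, the model can fail to exist or have an arbitrarily large Hessian. For $n\ge5$, we determine the worst-case Frobenius norm of the Hessian at and above this threshold, exactly for even $n$ and within a factor $\sqrt{1-n^{-2}}$ for odd $n$. For $n\ge3$, we also obtain the threshold for sets of at most $m\ge8$ points and the exact constant for uniform approximation of such functions by quadratics on a ball.

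## 1 Introduction and Motivation

Model-based methods for derivative-free optimization [5, 10] fit a quadratic

$$q(x)=c+g^Tx+\tfrac12x^THx$$

to values $f_1,\dots,f_m$ observed on a set $\mathcal X=\{x_1,\dots,x_m\}\subset\mathbb R^n$. For noisy values, Kannan and Wild [7] proposed taking the least curved quadratic that stays within a tolerance $\epsilon$ of the data:

$$\mathcal P(\mathcal X,f,\epsilon)\equiv\min_{c,g,H=H^T}\left\{\tfrac12\|H\|_F^2:\ |q(x_i)-f_i|\le\epsilon,\ i=1,\dots,m\right\}.\tag{1}$$

When (1) is feasible, its optimal Hessian $H_\epsilon$ is unique.

Suppose that the data are within $\epsilon_0$ of a function $f_s$ with $\gamma$-Lipschitz gradient, and that $\mathcal X$ lies in a ball of radius $\Delta$ centered at a sample point. Let $Y$ be a nonsingular matrix of $n$ sample displacements from the center, divided by $\Delta$. By [7, Theorem 2.2], every feasible $q$ satisfies

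$$|q-f_s|\le\tfrac12\Delta^2(\gamma+\|H\|_F)\left(5\sqrt n\|Y^{-1}\|+1\right)+(\epsilon+\epsilon_0)\left(2\sqrt n\|Y^{-1}\|+1\right)\tag{2}$$

on the ball. The remaining sample points enter (2) only through $\|H\|_F$, and a larger tolerance makes $\|H_\epsilon\|_F$ smaller. This suggests a question: *which tolerances guarantee that (1) is feasible and that $H_\epsilon$ is bounded, regardless of the placement of the points?*

Existing analyses control the Hessian by other means. The bounds for minimum Frobenius norm interpolation in [5, Chap. 5] and the more recent bounds in [4, 13] have constants that depend on the poisedness of $\mathcal X$. The method in [3] imposes a Hessian bound as a constraint in a least-squares fit. For (1), the only geometry-free guarantee that we know comes from Taylor's theorem. It requires $\epsilon\ge\epsilon_0+\frac12\gamma\Delta^2$, at which point the model is always linear.

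Table 1 shows what can happen at smaller tolerances. Here $n=3$, $\gamma=\Delta=1$, and $\epsilon_0=0$. The sample set consists of the vertices $v_i$ of a regular tetrahedron and the points $-\rho v_i$, and the function is (10) below. As $\rho\to1$, the Hessian diverges for every $\epsilon<1/4$.

*Table 1: Values of $\|H_\epsilon\|_F$, rounded from formula (9).*

| | $\epsilon=0$ | $\epsilon=0.2$ | $\epsilon=0.24$ | $\epsilon=0.25$ |
|---|---|---|---|---|
| $\rho=0.9$ | 8.25 | 0.96 | 0 | 0 |
| $\rho=0.99$ | 86.2 | 16.5 | 2.6 | 0 |
| $\rho=0.999$ | 866 | 172 | 33.8 | 0 |

We show that this example is extremal. Let $\nabla f_s$ be $\gamma$-Lipschitz on all of $\mathbb R^n$, with $n\ge3$. For sets of at most $m\ge8$ points in a ball of radius $\Delta$, the critical tolerance is

$$\epsilon_0+\theta_d\,\gamma\Delta^2,\qquad\theta_d=\frac{d-1}{2(d+1)},\qquad d=\min\{n,\lfloor m/2\rfloor-1\}.\tag{3}$$

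The transition is abrupt. For $n\ge5$ and $m\ge2n+2$, the worst-case value of $\|H_\epsilon\|_F$ is less than $2\gamma/\sqrt n$ at the tolerance (3), and it is infinite just below.

The constant $\theta_n$ is also the exact constant for uniform approximation of these functions by quadratics on a ball. Jackson-type theorems on the ball (see, e.g., [2, 11]) concern rates as the degree grows, and sharp bounds are known for linear interpolation [14]. To our knowledge, the exact constant for quadratics is new. Our upper bounds use a three-point inequality that underlies the extension theorem of Le Gruyer [8] and the duality theory of Bołbotowski and Bouchitté [1]. The new step is an explicit choice of the three random points that gains a dimension-dependent amount over Taylor's theorem.

Section 2 reduces the question to an inequality between two probability measures. Section 3 establishes (3), and Section 4 determines the size of the Hessian above the threshold. Section 5 treats convex and smoother functions, and Section 6 collects the results and the cases left open.

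## 2 Preliminaries

We fix $\gamma>0$, $\epsilon_0\ge0$, and a Euclidean ball $\mathcal B=\{x:\|x-x_c\|\le\Delta\}$ with $\Delta>0$. The center $x_c$ need not be a sample point. Data satisfying the following assumption are called *admissible*.

**Assumption 2.1.** *The set $\mathcal X\subset\mathcal B$ is finite, and $|f_i-f_s(x_i)|\le\epsilon_0$ for all $i$, where $\nabla f_s$ is $\gamma$-Lipschitz on $\mathbb R^n$.*

We write the tolerance as

$$\epsilon=\epsilon_0+\theta\gamma\Delta^2,\qquad\theta\ge0.$$

Let $K_{n,m}(\theta)$ be the supremum of $\|H_\epsilon\|_F/\gamma$ over all admissible data with at most $m$ points for which (1) is feasible. The value $m=\infty$ allows any finite number of points, and then $d=n$ in (3).

Following [7], let $\underline\epsilon$ and $\overline\epsilon$ be the smallest tolerances at which a quadratic and an affine function, respectively, fit the data. The first-order Taylor polynomial of $f_s$ at $x_c$ shows that

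$$\underline\epsilon\le\overline\epsilon\le\epsilon_0+\tfrac12\gamma\Delta^2.$$

Hence $K_{n,m}(\theta)=0$ for $\theta\ge\frac12$.

Mapping $\mathcal B$ onto the unit ball and dividing all values and tolerances by $\gamma\Delta^2$ replaces $H$ by $H/\gamma$. **In the proofs we therefore take $x_c=0$ and $\gamma=\Delta=1$.**

A *balanced pair* on $\mathcal X$ consists of two probability vectors $\mu,\nu$ on $\mathcal X$ with disjoint supports and a common mean $\bar x$. We denote their covariance matrices by

$$A=\sum_i\mu_i(x_i-\bar x)(x_i-\bar x)^T,\qquad B=\sum_i\nu_i(x_i-\bar x)(x_i-\bar x)^T.$$

In the unit ball, $\operatorname{tr}A\le1$ and $\operatorname{tr}B\le1$. We abbreviate $\mu(f)=\sum_i\mu_if_i$ and $\mu(f_s)=\sum_i\mu_if_s(x_i)$. The next lemma is a form of the usual duality for uniform approximation (see [12]).

**Lemma 2.2.** *Let $R\ge0$. Problem (1) has a feasible point with $\|H\|_F\le R$ if and only if every balanced pair on $\mathcal X$ satisfies*

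$$\mu(f)-\nu(f)\le2\epsilon+\tfrac R2\|A-B\|_F.\tag{4}$$

*Proof.* Such a point exists exactly when $f$ belongs to

$$\mathcal C=\left\{(q(x_i)+y_i)_i:\ \|H\|_F\le R,\ \|y\|_\infty\le\epsilon\right\}.$$

This set is the sum of a subspace and a compact convex set, so it is closed and convex. Thus $f\in\mathcal C$ if and only if $\lambda^Tf\le\sup_{z\in\mathcal C}\lambda^Tz$ for all $\lambda$. The supremum is infinite unless $\sum_i\lambda_i=0$ and $\sum_i\lambda_ix_i=0$. In that case it equals

$$\epsilon\|\lambda\|_1+\tfrac R2\Big\|\sum_i\lambda_ix_ix_i^T\Big\|_F.$$

Scale a nonzero $\lambda$ of this kind so that $\|\lambda\|_1=2$. Its positive and negative parts form a balanced pair with $\sum_i\lambda_ix_ix_i^T=A-B$, and every balanced pair arises in this way. □

The noise contributes at most $2\epsilon_0$ to the left side of (4). To prove that (1) is feasible with $\|H_\epsilon\|_F\le R$, it is therefore enough to show that every balanced pair satisfies

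$$\mu(f_s)-\nu(f_s)\le2\theta+\tfrac R2\|A-B\|_F.\tag{5}$$

We do so by coupling $\mu$ and $\nu$. The coupling below is of Sarmanov type [9], and inequality (7) is the averaged three-point inequality of [1, 8].

**Lemma 2.3.** *Let $\mu,\nu$ be a balanced pair in the unit ball, let $\nabla f_s$ be $1$-Lipschitz on $\mathbb R^n$, and let $\kappa\in[0,1]$. The formula*

$$\Pr\left[U=x_i-\bar x,\ V=x_j-\bar x\right]=\left(1+\kappa\langle x_i-\bar x,x_j-\bar x\rangle\right)\mu_i\nu_j$$

*defines random vectors such that $\bar x+U$ and $\bar x+V$ have laws $\mu$ and $\nu$, and*

$$\mathbb E[V\mid U]=\kappa BU,\qquad\mathbb E[U\mid V]=\kappa AV,\qquad\mathbb E[UV^T]=\kappa AB.\tag{6}$$

*Moreover, with $\varphi(u)=f_s(\bar x+u)-\langle\nabla f_s(\bar x),u\rangle$, every finitely valued random vector $Z$ defined jointly with $U$ and $V$ satisfies*

$$\begin{aligned}\mu(f_s)-\nu(f_s)\le{}&\tfrac12\mathbb E\|Z-U\|^2+\tfrac12\mathbb E\|Z-V\|^2\\&-\mathbb E\langle\nabla\varphi(U),Z-U\rangle+\mathbb E\langle\nabla\varphi(V),Z-V\rangle.\end{aligned}\tag{7}$$

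*Proof.* The probabilities are nonnegative because

$$\langle x_i-\bar x,x_j-\bar x\rangle\ge-\tfrac14\|x_i-x_j\|^2\ge-1.$$

The marginals and (6) follow by summation, since both measures have mean $\bar x$. For all $u,v,z\in\mathbb R^n$, the Lipschitz condition gives

$$\varphi(u)+\langle\nabla\varphi(u),z-u\rangle-\tfrac12\|z-u\|^2\le\varphi(z)\le\varphi(v)+\langle\nabla\varphi(v),z-v\rangle+\tfrac12\|z-v\|^2.$$

Take expectations and use $\mathbb E\varphi(U)-\mathbb E\varphi(V)=\mu(f_s)-\nu(f_s)$. □

The point $\bar x+Z$ may lie outside $\mathcal B$. This is why Assumption 2.1 imposes the Lipschitz condition on $\mathbb R^n$, whereas (2) needs it only on $\mathcal B$.

## 3 The Threshold

In this section we prove (5) with $\theta=\theta_d$ and then exhibit data for which no smaller $\theta$ suffices.

### 3.1 An upper bound

Define

$$h(s)=\frac{s(1-s)}{1+s}=2-s-\frac2{1+s},\qquad0\le s\le1.$$

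This function is concave and vanishes at $0$. It increases up to $s=\sqrt2-1$, where it equals $3-2\sqrt2$.

**Proposition 3.1.** *If $\nabla f_s$ is $1$-Lipschitz on $\mathbb R^n$, then every balanced pair in the unit ball satisfies*

$$\mu(f_s)-\nu(f_s)\le\operatorname{tr}h(B)+\frac{\sqrt n+2}{2}\|A-B\|_F.\tag{8}$$

*Proof.* Apply Lemma 2.3 with $\kappa=1$ and

$$Z=T(U+V),\qquad T=(I+B)^{-1}.$$

By (6), $\mathbb E[Z\mid U]=U$ and $\mathbb E[Z\mid V]=V+T(A-B)V$. Hence the third term in (7) vanishes. Since $\|\nabla\varphi(v)\|\le\|v\|$ and $\|T\|\le1$, the fourth term is at most

$$\|A-B\|_F\,\mathbb E\|V\|^2\le\|A-B\|_F.$$

The vector $U+V$ has covariance $C=A+B+AB+BA$, and $T^2-T=-BT^2$. The first two terms in (7) therefore sum to

$$\begin{aligned}\tfrac12\operatorname{tr}(A+B)+\operatorname{tr}\left((T^2-T)C\right)&=\tfrac12\operatorname{tr}(A+B)-\operatorname{tr}\left(BT^2(I+2B)A\right)-\operatorname{tr}(B^2T^2)\\&=\operatorname{tr}h(B)+\operatorname{tr}\left(\psi(B)(A-B)\right),\end{aligned}$$

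where $\psi(s)=\frac12-\frac{s(1+2s)}{(1+s)^2}$. On $[0,1]$ we have $|\psi|\le\frac12$, so $\|\psi(B)\|_F\le\sqrt n/2$. The Cauchy–Schwarz inequality now gives (8). □

### 3.2 Extremal sample sets

For $2\le d\le n$, let $v_0,\dots,v_d\in\mathbb R^n$ be unit vectors with $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$. They are the vertices of a regular simplex. If $P$ is the orthogonal projector onto their $d$-dimensional span, then

$$\sum_iv_i=0,\qquad\sum_iv_iv_i^T=\frac{d+1}{d}P.$$

For $0<\rho\le1$, define the set of $2d+2$ points

$$\mathcal X_\rho=\{v_0,\dots,v_d\}\cup\{-\rho v_0,\dots,-\rho v_d\}.$$

We call a set *independent* if arbitrary values on it can be interpolated by a quadratic. On such a set, (1) is feasible for every $\epsilon\ge0$.

**Lemma 3.2.** *Assign the value $f_+$ to each $v_i$ and the value $f_-\le f_+$ to each $-\rho v_i$. Let $\delta=f_+-f_--2\epsilon$.*

1. *If $\rho=1$ and $\delta>0$, then (1) is infeasible.*
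2. *If $\rho<1$, then $\mathcal X_\rho$ is independent and*

$$\|H_\epsilon\|_F=\frac{2\sqrt d\,\max\{\delta,0\}}{1-\rho^2}.\tag{9}$$

*Proof.* The uniform measures on the two simplices form a balanced pair with $A=P/d$ and $B=\rho^2P/d$. By Lemma 2.2, every feasible quadratic satisfies

$$\delta\le\frac{1-\rho^2}{2\sqrt d}\|H\|_F.$$

This proves the first claim and the lower bound in (9). For $\delta>0$, the bound is attained by

$$q(x)=f_+-\epsilon+\frac{\delta}{1-\rho^2}\left(\|Px\|^2-1\right).$$

For $\delta\le0$, the constant $(f_++f_-)/2$ is feasible.

To prove independence, suppose that $\sum_i\alpha_iq(v_i)+\sum_i\beta_iq(-\rho v_i)=0$ for every quadratic $q$. The matrices $v_iv_i^T$ have the positive definite Gram matrix $(1-d^{-2})I+d^{-2}ee^T$, where $e$ is the vector of ones. They are thus linearly independent, and the quadratic terms give $\alpha=-\rho^2\beta$. The linear terms then give $\sum_i\beta_iv_i=0$, so all $\beta_i$ are equal. The constant term gives $(1-\rho^2)\sum_i\beta_i=0$. Hence $\alpha=\beta=0$. □

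We sample the function

$$f^*(x)=\frac{d}{2(d+1)}\sum_{i=0}^d\langle v_i,x\rangle\,|\langle v_i,x\rangle|.\tag{10}$$

If $Q$ has rows $\sqrt{d/(d+1)}\,v_i^T$, then $Q^TQ=P$ and $\nabla f^*(x)=Q^T|Qx|$, with the absolute value taken componentwise. Hence $\nabla f^*$ is $1$-Lipschitz on $\mathbb R^n$. Direct evaluation gives

$$f^*(v_i)=\frac{d}{2(d+1)}\left(1-\frac1d\right)=\theta_d,\qquad f^*(-\rho v_i)=-\rho^2\theta_d.$$

We can now prove the main result.

**Theorem 3.3.** *Let $n\ge3$ and $8\le m\le\infty$. Let $d$ and $\theta_d$ be given by (3), and let $\epsilon=\epsilon_0+\theta\gamma\Delta^2$.*

1. *If $\theta\ge\theta_d$, then (1) is feasible for all admissible data with at most $m$ points, and*
$$\|H_\epsilon\|_F\le(\sqrt n+2)\gamma.$$
2. *If $0\le\theta<\theta_d$, then (1) is infeasible for some admissible data with $2d+2\le m$ points. Furthermore, $K_{n,m}(\theta)=\infty$, even if only independent sets are allowed.*

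*Proof.* 1. The supports of a balanced pair are disjoint, so one of them has at most $\lfloor m/2\rfloor$ points. Replacing $(\mu,\nu,f_s)$ by $(\nu,\mu,-f_s)$ leaves (5) unchanged, so we may assume that this is the support of $\nu$. Then $\operatorname{rank}B\le d$. Since $d\ge3$, we have $\operatorname{tr}B/d\le1/d<\sqrt2-1$. Concavity and monotonicity of $h$ give

$$\operatorname{tr}h(B)\le d\,h\!\left(\frac{\operatorname{tr}B}{d}\right)\le d\,h\!\left(\frac1d\right)=\frac{d-1}{d+1}\le2\theta.$$

Proposition 3.1 now yields (5) with $R=\sqrt n+2$.

2. On $\mathcal X_\rho$, take $f_+=\theta_d+\epsilon_0$ and $f_-=-\rho^2\theta_d-\epsilon_0$. These data are admissible with $f_s=f^*$, and

$$\delta=(1+\rho^2)\theta_d-2\theta.\tag{11}$$

At $\rho=1$ we have $\delta=2(\theta_d-\theta)>0$. By Lemma 3.2, the problem is infeasible for $\rho=1$, and $\|H_\epsilon\|_F\to\infty$ as $\rho\uparrow1$. □

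### 3.3 Consequences

Theorem 3.3 shows that (3) is the largest possible value of $\underline\epsilon$. Letting $\mathcal X$ fill the ball gives an exact approximation constant.

**Corollary 3.4.** *Let $n\ge3$, and let $\nabla f_s$ be $\gamma$-Lipschitz on $\mathbb R^n$. Then some quadratic $q$ satisfies*

$$\max_{x\in\mathcal B}|q(x)-f_s(x)|\le\frac{n-1}{2(n+1)}\gamma\Delta^2,$$

*and the constant cannot be reduced.*

*Proof.* For each $x\in\mathcal B$, consider the closed set of quadratics with $|q(x)-f_s(x)|\le\theta_n$. By Theorem 3.3 with $\epsilon_0=0$, every finite intersection of these sets is nonempty. An intersection over points that determine a quadratic uniquely is compact. Hence all the sets have a common element. Sharpness follows from $f^*$ on $\mathcal X_1$ with $d=n$. □

Below the threshold, the tolerance still removes a definite fraction of the curvature. Proposition 3.2 of [7] gives a reduction factor $1-\epsilon/\|f\|_\infty$. The factor below is independent of the data and is the best possible.

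**Corollary 3.5.** *In the setting of Theorem 3.3, let $0\le\theta<\theta_d$. For admissible data with at most $m$ points such that $\mathcal P(\mathcal X,f,\epsilon_0)$ is feasible,*

$$\|H_\epsilon\|_F\le\left(1-\frac\theta{\theta_d}\right)\|H_{\epsilon_0}\|_F+\frac\theta{\theta_d}(\sqrt n+2)\gamma.$$

*The coefficient $1-\theta/\theta_d$ cannot be decreased, even if the last term is replaced by a larger constant.*

*Proof.* Average the solutions for the tolerances $\epsilon_0$ and $\epsilon_0+\theta_d$ with weights $1-\theta/\theta_d$ and $\theta/\theta_d$. The result is feasible for $\epsilon$, which proves the bound. For the data in (11), formula (9) shows that $\|H_{\epsilon_0}\|_F\to\infty$ and $\|H_\epsilon\|_F/\|H_{\epsilon_0}\|_F\to1-\theta/\theta_d$ as $\rho\uparrow1$. □

For $\theta\ge\theta_n$, Theorem 3.3 turns (2) into a bound that depends on $\mathcal X$ only through $\|Y^{-1}\|$. The next proposition shows that no such bound exists for smaller $\theta$.

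**Proposition 3.6.** *Let $n\ge3$ and $0\le\theta<\theta_n$. There is a sequence of admissible data, with a common $f_s$, on independent sets of $2n+3$ points such that the following hold:*

1. *Every set contains $x_c$ and the vertices of a fixed regular $n$-simplex inscribed in $\mathcal B$.*
2. *For any choice of solutions $q_\epsilon$ of (1), $\max_{\mathcal B}|q_\epsilon-f_s|\to\infty$.*

*Proof.* Take $d=n$ and $f_s=f^*$. The set $\{0,v_0,\dots,v_n\}$ is independent because the matrices $v_iv_i^T$ are linearly independent.

For each integer $k\ge1$, add points $y_0,\dots,y_n\in\mathcal B$ with $\|y_i+v_i\|\le1/k$, one at a time. Before each addition there are at most $2n+2<\frac12(n+1)(n+2)$ points, so some nonzero quadratic vanishes on all of them. Its zero set has empty interior, and choosing the new point outside it preserves independence.

Use the values $f^*(v_i)+\epsilon_0$, $f^*(y_i)-\epsilon_0$, and $f^*(0)$. If the solutions were bounded on $\mathcal B$ along a subsequence, their coefficients would have a limit point. The limiting quadratic would be feasible for the data in (11) with $\rho=1$, contrary to Lemma 3.2. □

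## 4 Curvature above the Threshold

The previous section located the threshold with a crude bound on the Hessian. We now replace that bound by a sharp one for $\theta\ge\theta_n$. This requires a vector $Z$ for which both gradient terms in (7) vanish, and a value of $\kappa$ adapted to the pair. The following scalar lemma, proved in the appendix, supplies $\kappa$.

**Lemma 4.1.** *Let $n\ge5$ and $\tau\ge0$. Suppose that $0\le k_j\le w_j$ for $j=1,\dots,n$, that $\sum_jw_j=1$, and that*

$$n\sum_jk_j^2\ge1-\tau^2,\qquad n\sum_j(w_j^2-k_j^2)\le2\tau^2.\tag{12}$$

*Then there is a $\kappa\in[0,1]$ with $\kappa\max_jw_j<1$ such that*

$$G(\kappa):=\sum_{j=1}^n\frac{2\kappa k_j^2(1-\kappa w_j)}{1-\kappa^2k_j^2}\ge\frac{2(1-\tau)}{n+1}.$$

**Proposition 4.2.** *If $n\ge5$ and $\nabla f_s$ is $1$-Lipschitz on $\mathbb R^n$, then every balanced pair in the unit ball satisfies*

$$\mu(f_s)-\nu(f_s)\le\frac{n-1}{n+1}+\frac{\sqrt n}{n+1}\|A-B\|_F.\tag{13}$$

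*Proof.* Let $\sigma=\frac12\operatorname{tr}(A+B)\le1$. It is positive because the supports are disjoint. Take a singular value decomposition

$$A^{1/2}B^{1/2}=\sigma\,O_1\operatorname{diag}(k_1,\dots,k_n)\,O_2^T.$$

Let $a_j$ and $b_j$ be the columns of $A^{1/2}O_1$ and $B^{1/2}O_2$. Then $\langle a_j,b_j\rangle=\sigma k_j$, and $\langle a_i,b_j\rangle=0$ for $i\ne j$. Set

$$w_j=\frac{\|a_j\|^2+\|b_j\|^2}{2\sigma},\qquad\tau=\frac{\sqrt n\,\|A-B\|_F}{2\sigma}.$$

*Choice of $\kappa$.* We have $0\le k_j\le w_j$ and $\sum_jw_j=1$. The first condition in (12) follows from

$$\sigma^2\sum_jk_j^2=\operatorname{tr}(AB)=\tfrac14\|A+B\|_F^2-\tfrac14\|A-B\|_F^2\ge\frac{\sigma^2}{n}(1-\tau^2).$$

The numbers $\|a_j\|^2$ and $\|b_j\|^2$ are the diagonal entries of $O_1^TAO_1$ and $O_2^TBO_2$. Therefore

$$\sigma^2\sum_jw_j^2\le\tfrac12\|A\|_F^2+\tfrac12\|B\|_F^2=\operatorname{tr}(AB)+\tfrac12\|A-B\|_F^2,$$

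which is the second condition. Choose $\kappa$ by Lemma 4.1, and let $U,V$ be as in Lemma 2.3.

*Choice of $Z$.* We pass to canonical variates [6]. Let $\zeta,\zeta'$ be uniformly random sign vectors, independent of each other and of $(U,V)$. Let $\Pi_A,\Pi_B$ be the orthogonal projectors onto $\ker A,\ker B$. With $+$ denoting the pseudoinverse, define

$$\xi=O_1^T\left((A^{1/2})^+U+\Pi_A\zeta\right),\qquad\eta=O_2^T\left((B^{1/2})^+V+\Pi_B\zeta'\right).$$

Each of $\xi,\eta$ has mean zero and identity covariance, and $U=\sum_j\xi_ja_j$, $V=\sum_j\eta_jb_j$. Relative to the product of its marginals, the law of $(\xi,\eta)$ has density

$$1+\kappa\langle U,V\rangle=1+\sum_jc_j\xi_j\eta_j,\qquad c_j=\kappa\sigma k_j<1.$$

It follows that $\mathbb E[\eta_j\mid\xi]=c_j\xi_j$ and $\mathbb E[\xi_j\mid\eta]=c_j\eta_j$. Put

$$Z=\sum_{j=1}^n\left(\frac{\xi_j+\eta_j}{2(1+c_j)}(a_j+b_j)+\frac{\xi_j-\eta_j}{2(1-c_j)}(a_j-b_j)\right).$$

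Then $\mathbb E[Z\mid\xi]=U$ and $\mathbb E[Z\mid\eta]=V$. Both gradient terms in (7) vanish, and the other two terms sum to $\mathbb E\|Z\|^2-\sigma$.

*The estimate.* The $2n$ variables $\xi_j\pm\eta_j$ are uncorrelated and have variances $2(1\pm c_j)$. Also, $\|a_j\pm b_j\|^2=2\sigma(w_j\pm k_j)$. Hence

$$\mathbb E\|Z\|^2=\sigma\sum_j\left(\frac{w_j+k_j}{1+c_j}+\frac{w_j-k_j}{1-c_j}\right)=\sigma\left(2-G(\kappa\sigma)\right).$$

Each function $s\mapsto(1-sw_j)/(1-s^2k_j^2)$ is nonincreasing on $[0,\kappa]$, because the numerator of its derivative is

$$2sk_j^2-w_j(1+s^2k_j^2)\le-k_j(1-sk_j)^2\le0.$$

Thus $G(\kappa\sigma)\ge\sigma G(\kappa)$, and Lemma 4.1 gives

$$\mu(f_s)-\nu(f_s)\le\sigma-\sigma^2G(\kappa)\le\sigma-\frac{2\sigma^2}{n+1}+\frac{\sigma\sqrt n}{n+1}\|A-B\|_F.$$

The last expression increases with $\sigma$ on $[0,1]$, and (13) follows. □

**Theorem 4.3.** *Let $n\ge5$ and $\theta_n\le\theta\le\frac12$. For all admissible data, (1) is feasible with $\epsilon=\epsilon_0+\theta\gamma\Delta^2$, and*

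$$\|H_\epsilon\|_F\le\sqrt n\,(1-2\theta)\,\gamma.$$

*If $m\ge2n$, then $K_{n,m}(\theta)=\sqrt n\,(1-2\theta)$ for even $n$, and $K_{n,m}(\theta)\ge\sqrt{n-1/n}\,(1-2\theta)$ for odd $n$.*

*Proof.* Taylor expansion about $\bar x$ gives $\mu(f_s)-\nu(f_s)\le\frac12\operatorname{tr}(A+B)\le1$. Take a convex combination of this inequality and (13), giving (13) the weight $\frac12(n+1)(1-2\theta)\in[0,1]$. The result is (5) with $R=\sqrt n(1-2\theta)$.

For the lower bound, let $\ell=\lfloor n/2\rfloor$ and $\mathcal X=\{\pm e_1,\dots,\pm e_n\}$, where $e_i$ are the coordinate vectors. Take

$$f_s(x)=\tfrac12x^T\operatorname{diag}(I_\ell,-I_{n-\ell})\,x.$$

Assign the value $\frac12+\epsilon_0$ to $\pm e_i$ for $i\le\ell$, and the value $-\frac12-\epsilon_0$ to the other points. The uniform measures on these two groups form a balanced pair with $\|A-B\|_F^2=\frac1\ell+\frac1{n-\ell}$. Lemma 2.2 gives

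$$\|H_\epsilon\|_F\ge2(1-2\theta)\sqrt{\frac{\ell(n-\ell)}{n}},$$

which is the stated value for either parity. □

For even $n\ge6$ and $m\ge2n+2$, Theorems 3.3 and 4.3 determine the whole worst-case curve:

$$K_{n,m}(\theta)=\begin{cases}\infty,&0\le\theta<\frac{n-1}{2(n+1)},\\[2pt]\sqrt n\,(1-2\theta),&\frac{n-1}{2(n+1)}\le\theta\le\frac12,\\[2pt]0,&\theta\ge\frac12.\end{cases}$$

Its largest finite value is $2\sqrt n/(n+1)$.

## 5 Other Function Classes

One might hope that additional structure in $f_s$ removes the threshold. Convexity only halves it.

**Proposition 5.1.** *If $f_s$ in Assumption 2.1 is also required to be convex, then Theorem 3.3 holds with the threshold $\theta_d/2$ in place of $\theta_d$ and with the bound $(\sqrt n+1)\gamma$.*

*Proof.* A function is convex with $1$-Lipschitz gradient exactly when subtracting $\frac14\|x\|^2$ leaves a function with $\frac12$-Lipschitz gradient. Subtracting this quadratic from the data translates the feasible set of (1), so it changes $\|H_\epsilon\|_F$ by at most $\sqrt n/2$. Apply Theorem 3.3 with Lipschitz constant $\frac12$. □

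For functions with a Lipschitz Hessian, the Taylor remainder is itself the threshold.

**Proposition 5.2.** *Let $n\ge2$ and $M>0$. In Assumption 2.1, replace the condition on $\nabla f_s$ by the condition that $\nabla^2f_s$ be $M$-Lipschitz on $\mathcal B$ in the spectral norm.*

1. *If $\epsilon\ge\epsilon_0+M\Delta^3/6$, then (1) is feasible and $\|H_\epsilon\|_F\le\|\nabla^2f_s(x_c)\|_F$.*
2. *If $0\le\epsilon<\epsilon_0+M\Delta^3/6$, then (1) can be infeasible on six points, and $\|H_\epsilon\|_F$ is unbounded over independent sets of six points. Both occur for a fixed $f_s$ with $\nabla^2f_s(x_c)=0$.*

*Proof.* In the first case, the second-order Taylor polynomial at $x_c$ is feasible.

For the second, scale so that $M=\Delta=1$. Let $s,t$ be the first two coordinates, and take $f_s=(s^3-3st^2)/6$. Its Hessian is linear in $x$ and has spectral norm $\sqrt{s^2+t^2}$, so it is $1$-Lipschitz. Let $v_0,v_1,v_2$ be the cube roots of unity in the $(s,t)$-plane. Then $f_s(v_i)=1/6$ and $f_s(-\rho v_i)=-\rho^3/6$. Apply Lemma 3.2 with $d=2$, $f_+=1/6+\epsilon_0$, and $f_-=-\rho^3/6-\epsilon_0$. □

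## 6 Concluding Remarks

We have asked when the tolerance in (1) can take the place of conditions on the geometry of the sample set. For functions with a globally Lipschitz gradient, the answer has three parts.

- **Threshold.** For $n\ge3$ and sets of at most $m\ge8$ points, feasibility and a bounded Hessian are both guaranteed exactly from the tolerance (3) on. A regular simplex and its reflection are extremal.

- **Curvature.** For $n\ge5$, $m\ge2n$, and $\theta_n\le\theta\le\frac12$, the worst-case Hessian norm is $\sqrt n(1-2\theta)\gamma$ for even $n$. For odd $n$, it is within a factor $\sqrt{1-n^{-2}}$ of this value.

- **Approximation.** For $n\ge3$, the worst-case error of uniform approximation by quadratics on a ball is exactly $\frac{n-1}{n+1}$ times the Taylor bound $\frac12\gamma\Delta^2$ for affine functions.

In high dimensions, a tolerance that is safe for every sample set thus leaves an almost linear model. Guarantees at smaller tolerances must use further information, such as poisedness or a Lipschitz Hessian. These worst-case results do not argue against small tolerances on well-poised sets.

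Several cases remain open. We have not treated $d\le1$. When $d=2$, the proof of Theorem 3.3 gives part 1 for $\theta\ge3-2\sqrt2\approx0.1716$ and part 2 for $\theta<1/6$, and we have not closed this gap. We have also not determined $K_{n,m}$ exactly above the threshold for odd $n$, for $n=4$, or for $\theta_d\le\theta<\theta_n$. Finally, if $\nabla f_s$ is assumed to be $\gamma$-Lipschitz only on $\mathcal B$, our lower bounds remain valid, but our proofs of the upper bounds do not apply.

## A Appendix

### A.1 Proof of Lemma 4.1

*Proof.* If $\tau\ge1$, take $\kappa=0$. Assume now that $\tau<1$, and let $\omega=\max_jw_j\ge1/n$.

*Case 1: $\omega\le\frac35$ and $\tau\le\frac{n}{2(n+1)}$.* Take $\kappa=1$ and write

$$G(1)=\sum_j\frac{2w_j^2}{1+w_j}-\sum_j\frac{2(w_j^2-k_j^2)}{(1+w_j)(1-k_j^2)}.$$

By convexity, the first sum is at least $2/(n+1)$. The denominators in the second sum are at least $(1+w_j)(1-w_j^2)=1+w_j(1-w_j-w_j^2)\ge1$. Hence (12) gives

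$$G(1)\ge\frac2{n+1}-\frac{4\tau^2}{n}\ge\frac{2(1-\tau)}{n+1}.$$

*Reduction for the remaining cases.* Take $\kappa=\min\{1,1/(2\omega)\}$, and define

$$t(\omega)=\begin{cases}\dfrac{n}{(n+1)(1-\omega)}-1,&\omega\le\frac12,\\[8pt]\dfrac{4n\omega}{n+1}-1,&\omega\ge\frac12,\end{cases}\qquad r(\omega)=\frac{n\omega-1}{\sqrt{n-1}}.$$

The function $t$ is increasing and convex, since its two pieces have the same value and slope at $\frac12$. Writing $t=t(\omega)$ and $r=r(\omega)$, we have

$$G(\kappa)\ge2\kappa(1-\kappa\omega)\sum_jk_j^2=\frac{2n}{(n+1)(1+t)}\sum_jk_j^2.$$

It is therefore enough to prove

$$n\sum_jk_j^2\ge(1+t)(1-\tau).\tag{14}$$

If $\tau\ge t$, this follows from the first condition in (12). We may thus assume that $\tau<t$.

The Cauchy–Schwarz inequality gives

$$n\sum_jw_j^2\ge n\omega^2+\frac{n(1-\omega)^2}{n-1}=1+r^2.$$

By the second condition in (12), inequality (14) then follows from

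$$r^2\ge\chi(\tau):=2\tau^2+(1+t)(1-\tau)-1.\tag{15}$$

To establish (15), we first show that

$$r(\omega)\ge t(\omega)\qquad\text{for }\tfrac13\le\omega\le\tfrac35.\tag{16}$$

Since $r$ is affine and $t$ is convex, it suffices to check the endpoints. For $n\ge5$ we have $3\sqrt{n-1}\le n+1$, and so

$$r(\tfrac13)\ge\frac{n-3}{n+1}\ge\frac{n-2}{2(n+1)}=t(\tfrac13),\qquad r(\tfrac35)\ge\frac{9n-15}{5(n+1)}\ge\frac{7n-5}{5(n+1)}=t(\tfrac35)\ge1.$$

*Case 2: $\omega\le\frac35$ and $\frac{n}{2(n+1)}<\tau<t$.* Since $t(\frac13)<\tau<t(\omega)$, we have $\omega>\frac13$, so (16) applies. Moreover, $t>\tau>\frac13$. Therefore

$$\chi(\tau)=t^2-(t-\tau)(2\tau+t-1)\le t^2\le r^2.$$

*Case 3: $\omega>\frac35$.* At $\frac35$ we have $r\ge t\ge1$, and hence $r^2\ge t\ge1$. These last inequalities persist for larger $\omega$, because there

$$(r^2)'=\frac{2n(n\omega-1)}{n-1}\ge n>4>t'>0.$$

The function $\chi$ is convex, with $\chi(0)=t$ and $\chi(1)=1$. Thus $\chi(\tau)\le t\le r^2$, which proves (15). □
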